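\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\score}{\nabla\log}
\newcommand{\divp}{\operatorname{div}_{\pi}}
\newcommand{\KL}[2]{\operatorname{KL}(#1\,\|\,#2)}
\newcommand{\F}[2]{\operatorname{F}(#1\,\|\,#2)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Score-based deterministic sampling beyond the gradient flow rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Score-Based Transport Modeling samples a density by following a learned approximation of the Wasserstein gradient flow of relative entropy. Ilin, Sushko and Hu showed that sufficient training recovers the exponential rate of that flow up to a constant, and they call this rate optimal. We determine how far it can be exceeded by changing only the training rate $\eta(t)$. We work on flat tori, with the population loss and networks in the kernel regime. For every smooth target, a schedule that repeatedly pauses the training makes relative entropy decay superexponentially from every smooth positive initial density: like $\exp(-ct^{d/(d-2)})$ in dimension $d\ge3$, and faster for $d\le2$. The exponent $d/(d-2)$ cannot be improved. If the schedule may use only a log-Sobolev constant $\alpha$, the best possible exponential rate is $2/\alpha$, exactly twice that of the gradient flow. The lower bounds cover all schedules chosen independently of the initial density, however much training they use.
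\end{abstract}

\maketitle

\section{Introduction}

A density $\pi$ known through its score can be sampled deterministically by the Wasserstein gradient flow (GF) of relative entropy,
\begin{equation}\label{gf}\tag{GF}
\dot X_t=\score\pi(X_t)-\score f_t(X_t),\qquad f_t:=\operatorname{law}(X_t).
\end{equation}
Score-Based Transport Modeling (SBTM) \cite{BV} replaces the unknown $\score f_t$ by a network trained along the way. Ilin, Sushko and Hu \cite{ISH} model it as two coupled gradient flows,
\begin{equation}\label{sbtm}\tag{SBTM}
\dot X_t=\score\pi(X_t)-s^{\Theta_t}(X_t),\qquad
\dot\Theta_t=-\eta(t)\nabla_\Theta L(s^{\Theta_t},f_t),
\end{equation}
where $L(s,f)=\E_f|s-\score f|^2$ and $\eta(t)\ge0$ is the training rate. Let $\F f\pi=\E_f|\score(f/\pi)|^2$. Under the log-Sobolev inequality $\KL f\pi\le\alpha\F f\pi$, the flow \eqref{gf} contracts relative entropy by $e^{-t/\alpha}$. Theorem 3.7 of \cite{ISH} gives $e^{-t/(4\alpha)}$ for \eqref{sbtm}, under hypotheses that keep $L$ below $\frac12\F{f_t}\pi$. In that analysis the score error is a cost and the exact flow is the benchmark. However, a network that lags behind $f_t$ keeps pushing the particles in the direction they were already moving, and this can help. We therefore ask: \textbf{How fast can \eqref{sbtm} converge under the best choice of $\eta(t)$?}

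{\bf Contributions.} We answer this question on flat tori, for networks with a fixed neural tangent kernel (NTK) of Sobolev type. Our main result, Theorem \ref{thm:main}, gives for every smooth target a piecewise constant schedule under which every smooth positive $f_0$ satisfies
\[
\KL{f_t}\pi\le C\begin{cases}\exp(-e^{ct}),&d=1,\\ \exp(-e^{c\sqrt t}),&d=2,\\ \exp(-ct^{d/(d-2)}),&d\ge3.\end{cases}
\]
It also gives a matching lower bound for $d\ge3$. The exact flow, in contrast, never converges superexponentially unless $f_0=\pi$. This schedule uses the spectrum of the Langevin generator. Theorem \ref{thm:two} treats schedules that know only $\alpha$ and shows that the optimal asymptotic rate is then $2/\alpha$. As in \cite{ISH}, rates are measured in the time $t$ of the particles, and training is not charged.

{\bf Related work.} Particle methods with estimated scores go back to \cite{MRO,BV}. We know of no earlier guarantee for \eqref{sbtm} that exceeds the rate of \eqref{gf}, and of no lower bound over training schedules. Fokker--Planck equations can be accelerated by adding a designed force \cite{BKP,KMPV,CFIN}, which can give superexponential \cite{Rowan} or finite-time \cite{EKB} convergence. The result closest to our upper bound is due to Alabau-Boussouira, Cannarsa and Urbani \cite{ACU}, who obtain doubly exponential convergence with an added scalar bilinear control. Their result is local, their control depends on the initial state, and they assume uniform gaps between the square roots of the eigenvalues, as in dimension one. Here no force is added, one schedule serves all initial densities, and the dimension is arbitrary.

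Several ideas in our proofs come from elsewhere. Repeated cancellation of the linearized error is used in \cite{ACU}, and alternating the removal of low modes with free dissipation is the method of Lebeau and Robbiano \cite{LR}. Taking step sizes from the zeros of a polynomial is classical \cite{Young}. Our constant $2$ is suggested by the ratio of log-contraction to mean step size for the arcsine steps studied by Altschuler and Parrilo \cite{AP}, and its lower bound uses an equalizing measure as they do. The proof of Theorem \ref{thm:train} is a modulated energy argument \cite{Brenier}; entropy is also paired with a kernel kinetic energy in accelerated Stein flows \cite{SL}. Theorem \ref{thm:product} adapts a standard fact about vibrating strings \cite{KK}.

{\bf Organization.} Section \ref{sec:alg} describes the model and the schedules. Section \ref{sec:conv} proves the upper and lower bounds. Section \ref{sec:ex} gives explicit examples, and Section \ref{sec:concl} states what remains open.

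\section{Deterministic sampling with paused training}\label{sec:alg}

For $a\in(0,\infty)^d$ let $\T_a$ be the rectangular flat torus with Fourier basis $e^{i\xi_k\cdot x}$, where
\[
\xi_k=(\sqrt{a_1}k_1,\dots,\sqrt{a_d}k_d),\qquad \lambda_k:=|\xi_k|^2,\qquad k\in\Z^d .
\]
Lebesgue measure is normalized to have mass one, and all densities are smooth and positive. A \emph{target} is a torus together with a density $\pi$ on it. Put
\[
\divp v=\nabla\cdot v+v\cdot\score\pi,\qquad A=-\divp\nabla,\qquad u=\log(f/\pi),\qquad g=f/\pi-1 .
\]
The flow \eqref{gf} is $g_t=e^{-tA}g_0$. We write $\mu_1<\mu_2<\cdots$ for the \emph{distinct} positive eigenvalues of $A$ and $\|\cdot\|$ for the norm of $L^2(\pi)$. Recall that $\KL f\pi\le\|g\|^2$.

\subsection{Score-Based Transport Modeling in the kernel regime}
Fix an integer $m>d/2+3$ and numbers $\kappa_k=\kappa_{-k}$ comparable to $(1+|k|^2)^{-m}$. The \emph{network} is
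\[
s^\Theta(x)=\sum_{k\in\Z^d}\sqrt{\kappa_k}\,\theta_ke^{i\xi_k\cdot x},\qquad \theta_{-k}=\overline{\theta_k}\in\mathbb C^d,\qquad \Theta\in\ell^2 .
\]
The same $\kappa_k$ are used on every torus. The NTK is $\mathsf k(x-y)I_d$, where $\mathsf k=\sum_k\kappa_ke^{i\xi_k\cdot x}\in C^6$. Let $K$ be convolution with $\mathsf k$, and let $\HH$ be the space of fields $s^\Theta$ with norm $\|\Theta\|_{\ell^2}$. This is the Sobolev space $H^m$ with an equivalent norm, so $C^m\subset\HH\subset C^3$. Moreover $\langle K\phi,w\rangle_\HH=\int\phi\cdot w\dd x$.

A \emph{schedule} is any locally integrable $\eta:[0,\infty)\to[0,\infty)$. Following \cite{ISH}, the network is initialized at $\score f_0$. In terms of the velocity $v=\score\pi-s$, \eqref{sbtm} reads
\begin{equation}\label{pde}
\partial_tu+v\cdot\nabla u=-\divp v,\qquad \partial_tv=-2\eta K[f(v+\nabla u)],\qquad v_0=-\nabla u_0 .
\end{equation}
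Throughout, $\eps:=\|u_0\|_{C^{m+5}}$. For a given target, network and schedule we study
\[
\rho_R(t):=\sup\left\{\eps^{-2}\KL{f_t}\pi:\ f_0\text{ such that }0<\eps\le R\right\}.
\]
A guarantee $\KL{f_t}\pi\le r(t)\KL{f_0}\pi$ for all $f_0$ implies $\rho_R\le C_Rr$, so lower bounds on $\rho_R$ limit guarantees of that form. A \emph{problem of size at most $R$} is a target and an initial density with $a\in[1/R,R]^d$, $\|\log\pi\|_{C^{m+5}}\le R$ and $\eps\le R$. All constants may depend on the network.

\begin{lemma}\label{lem:wp}
For every schedule, \eqref{pde} has a unique global solution, smooth in $x$. For problems of size at most $R$ and $t\le T$,
\[
\|u_t\|_{C^{m+3}}+\|v_t\|_{C^{m+4}}\le C\eps,\qquad C=C\Big(R,T,\int_0^T\eta\Big).
\]
\end{lemma}

\begin{proof}
The flow map $\Phi_t$ and the network solve the ODE
\begin{equation}\label{ode}
\dot\Phi=(\score\pi-s)\circ\Phi,\qquad
\dot s=-2\eta\int\big[\mathsf k(\cdot-\Phi(x))\,s(\Phi(x))-(\nabla\mathsf k)(\cdot-\Phi(x))\big]f_0(x)\dd x
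\end{equation}
in $C^0\times\HH$. Since $\HH\subset C^2$, the right side is Lipschitz on bounded sets, and $\|\dot s\|_\HH\le C\eta(1+\|s\|_\HH)$. So the solution is unique and global, and $v$ is bounded in $C^3$ on $[0,T]$.

Suppose that $v$ is bounded in $C^{j+1}$ for some $j\ge1$. Integrating along characteristics, and then using $\mathsf k\in C^3$, we get
\[
\|u_t\|_{C^j}\le C\Big(\|u_0\|_{C^j}+\int_0^t\|v\|_{C^{j+1}}\Big),\qquad
\|\partial_tv\|_{C^{j+2}}\le C\eta\big(\|v\|_{C^{j-1}}+\|u\|_{C^j}\big).
\]
Induction on $j$ gives smoothness, with constants of the stated form for $j\le m+3$. Gr\"onwall's inequality for the two estimates with $j=m+3$ gives the claim.
\end{proof}

If $(u,v)$ and $(\bar u,\bar v)$ both solve the first equation of \eqref{pde} and $w=v-\bar v$, then $(\partial_t+v\cdot\nabla)(u-\bar u)=-w\cdot\nabla\bar u-\divp w$. Hence
\begin{equation}\label{stab}
\|u_t-\bar u_t\|_\infty\le\|u_0-\bar u_0\|_\infty+C\int_0^t\|w\|_{C^1},
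\end{equation}
where $C$ depends only on bounds for $\nabla\bar u$ and $\score\pi$.

\begin{remark}[Finitely many particles and weights]
Keep only the frequencies $|k|\le M$, and train on the loss $\frac1n\sum_i(|s|^2+2\nabla\cdot s)(X^i_t)$ of $n$ particles started iid from $f_0$. This is \eqref{ode} with $f_0$ replaced by the empirical measure, and with $s_0$ and $\dot s$ orthogonally projected in $\HH$. The Lipschitz bounds are unchanged. The empirical measures converge almost surely in $W_1$, and the projections converge strongly. So Gr\"onwall's inequality gives $s^{n,M}\to s$ in $C([0,T];\HH)$ as $n,M\to\infty$. By \eqref{stab}, the log-density of the image of $f_0$ under the learned flow converges uniformly. Thus, on any finite horizon, the upper bounds below hold up to a factor of two for this image once $n$ and $M$ are large.
\end{remark}

\subsection{Training schedules}
A \emph{step} $(\tau,h)$, with $\tau>0$ and $h\ge0$, trains at a constant rate for time $\tau$ and then pauses, with $\eta=0$, for time $h$. The particles move throughout. The corresponding \emph{ideal step} follows \eqref{gf} for time $\tau$, and then transports the density for time $h$ along the frozen field $-\nabla\bar u_\tau$. Bars denote ideal quantities. A \emph{plan} is a finite list of steps, and its \emph{ideal run} performs the ideal steps in order.

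Near $\pi$, a pause multiplies $g$ by approximately $1-hA$. A pause of length $1/\mu_j$ therefore removes an eigenspace. Like a forward Euler step \cite{XL}, it also loses two derivatives, which the next training interval restores.

\section{Convergence analysis}\label{sec:conv}

\textbf{What can a schedule do to an eigenmode of $A$?} Theorem \ref{thm:train} shows that finite training rates realize ideal runs, and Theorem \ref{thm:pause} controls the nonlinear error of an ideal run. Conversely, Theorem \ref{thm:product} shows that on a Fourier mode every schedule acts like a sequence of pauses. Theorems \ref{thm:main} and \ref{thm:two} combine these pieces.

We use the following standard parabolic estimates. In the first two, $C$ depends only on $\tau>0$ and the size of the problem.
\begin{enumerate}
\item[(P1)] $e^{-tA}$ preserves pointwise bounds, and $\|e^{-tA}g\|_{C^{m+3}}\le C\|g\|_{C^{m+3}}$ for $t\le\tau$.
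\item[(P2)] The kernel of $e^{-\tau A}$ is at least $1/C$, and $\|e^{-\tau A}g\|_{C^3}\le C\|g\|_{L^1(\pi)}$.
\item[(P3)] For a fixed target, $\|e^{-\tau A}g\|_{C^3}\le C\max(1,\tau^{-m/2})\|g\|$ for all $\tau>0$.
\end{enumerate}
They follow, respectively, from the maximum principle, from Aronson's bounds \cite{Aronson} with Schauder estimates, and from elliptic regularity with $H^m\subset C^3$. By (P2), each target has a constant $C_1$ such that, for every density and $T_0\ge1$,
\begin{equation}\label{warm}
\|e^{-T_0A}g\|\le C_1e^{-\mu_1T_0}Z(g),\qquad Z(g):=\tfrac12\|g\|_{L^1(\pi)}\le\min(1,\|g\|).
\end{equation}

\subsection{Fast training}

\begin{theorem}[Finite training rates realize ideal runs]\label{thm:train}
Let $\PP_1,\PP_2,\dots$ be plans of infinite total duration, performed consecutively, and let $\delta_n>0$. One can give each step a finite training rate, depending only on these data and the network, so that the following holds. For every problem of size at most $n$, at all times during $\PP_n$,
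\[
\|g_t-\bar g_t\|_\infty\le\delta_n\eps ,
\]
where $\bar g$ is the ideal run of $\PP_n$ from the actual density at the start of $\PP_n$.
\end{theorem}

\begin{remark}
The operator $K$ is compact, so the NTK has no positive lower bound and the argument of \cite[Theorem 3.5]{ISH} is unavailable. A small time-averaged loss would also be insufficient, because the network must be accurate in $C^1$ at the instant it is frozen.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:train}]
Consider one step $(\tau,h)$ of $\PP_n$, with all earlier rates already fixed. Shift time so that the step starts at $0$, and train at a constant rate $\eta>\max(1,\tau^{-4})$. Let $(\bar f,\bar v)$ be the ideal step from the same density. We claim that
\begin{equation}\label{onestep}
\sup_{t\le\tau+h}\|g_t-\bar g_t\|_\infty\le C\eps\,\eta^{-1/(8m)} .
\end{equation}
In its proof, $C$ may depend on $n$, $\tau$, $h$ and the earlier steps and rates, but not on $\eta$ or the problem.

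\emph{Energy estimate.} By Lemma \ref{lem:wp} and (P1), on $[0,\tau]$ the functions $\bar f$, $1/\bar f$, $\nabla\bar f$ and $\partial_t\bar f$ are bounded by $C$. The fields $\bar v=-\nabla\log(1+\bar g)$ and $\partial_t\bar v=\nabla(A\bar g/(1+\bar g))$ have $\HH$-norm at most $C\eps$. Put $w=v-\bar v$ and $z=\log(f/\bar f)$. Then $\|w_0\|_\HH\le C\eps$, and on $[0,\tau]$
\[
\partial_tw=-2\eta K[f(w+\nabla z)]-\partial_t\bar v,\qquad
\frac{\mathrm d}{\mathrm dt}\KL f{\bar f}=\int w\cdot\nabla z\,f\dd x .
\]
The terms containing $\nabla z$ cancel in the derivative of $\mathcal E=4\eta\KL f{\bar f}+\|w\|_\HH^2$:
\[
\dot{\mathcal E}+4\eta\int|w|^2f\dd x=-2\langle w,\partial_t\bar v\rangle_\HH\le C\eps\sqrt{\mathcal E}.
\]
Thus $\mathcal E\le C\eps^2$. With Pinsker's inequality,
\begin{equation}\label{energy}
\|w\|_\HH\le C\eps,\qquad \|f-\bar f\|_{L^1}\le C\eps\eta^{-1/2},\qquad \int_0^\tau\!\!\int|w|^2f\dd x\dd t\le C\eps^2\eta^{-1}.
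\end{equation}

\emph{Accuracy at each time.} Let $y(t)=\int|w|^2\bar f\dd x$. By \eqref{energy} and $\eps\le n$, we have $\int_0^\tau y\le C\eps^2\eta^{-1/2}$. Write
\[
f(w+\nabla z)=\bar fw+q,\qquad q=(f-\bar f)(w-\score\bar f)+\nabla(f-\bar f).
\]
Testing $q$ against fields in $\HH\subset C^1$ gives $\|Kq\|_\HH\le C\|f-\bar f\|_{L^1}$. With $W=K(\bar fw)$,
\[
\dot y\le-4\eta\langle W,W+Kq\rangle_\HH+C\eps^2\le\eta\|Kq\|_\HH^2+C\eps^2\le C\eps^2 .
\]
Take $\sigma=\eta^{-1/4}$. For $t\in[\sigma,\tau]$ it follows that
\[
y(t)\le\frac1\sigma\int_{t-\sigma}^ty+C\eps^2\sigma\le C\eps^2\eta^{-1/4},
\]
and by interpolation
\[
\|w_t\|_{C^1}\le C\|w_t\|_{H^{m-1}}\le C\|w_t\|_{L^2}^{1/m}\|w_t\|_\HH^{1-1/m}\le C\eps\eta^{-1/(8m)} .
\]
On $[0,\sigma]$ we have $\|w\|_{C^1}\le C\eps$, and during the pause $w=w_\tau$. Now \eqref{stab} proves \eqref{onestep}.

\emph{Composition.} At each of its times, an ideal step is a Lipschitz function of the initial $g$ in the supremum norm, with a constant depending only on $n$, $\tau$ and $h$. Up to time $\tau$ this is (P1). By (P2), $\bar u_\tau$ is bounded in $C^3$ over all initial densities, and it is a Lipschitz function of $g$ with values in $C^3$. So \eqref{stab} covers the pause.

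Suppose that $\PP_n$ has $J$ steps, with Lipschitz constants at most $M\ge1$. Choose their rates one after another so that the right side of \eqref{onestep} is at most $\delta_n\eps/(JM^J)$. Summing the propagated errors proves the theorem.
\end{proof}

\subsection{Pauses}
To a plan $(\tau,h_1),\dots,(\tau,h_J)$ associate
\[
P(\lambda)=\prod_{j=1}^J(1-h_j\lambda)e^{-\tau\lambda},\qquad Q=\prod_{j=1}^J\max(1,h_j/\tau).
\]
Its duration is $-P'(0)$.

\begin{theorem}[Ideal runs follow their linearization]\label{thm:pause}
For every target and $H>0$ there is $C_0\ge1$ with the following property. Let all $h_j\le H$, let $\beta=C_0\max(1,\tau^{-m})$, and let $\nu\in(0,1]$ satisfy $|P(\mu_i)|\le\nu$ for all $i$. If
\begin{equation}\label{small}
\|g_0\|\le\frac{\nu}{4J\beta Q^3},
\end{equation}
then the ideal run has $\|\bar g_t\|\le2Q\|g_0\|$ at all times and $\|\bar g_t\|\le2\nu\|g_0\|$ at its end.
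\end{theorem}

\begin{proof}
Consider one ideal step from $g$, with $\beta\|g\|\le1$. Let $G=e^{-\tau A}g$ and $\sigma=\|G\|_{C^3}$. By (P3), $\sigma\le1/2$ if $C_0$ is large. Let $U=\log(1+G)$, and let $\Psi_r$ be the flow of $-\nabla U$. For $0\le h\le H$,
\[
\bar u_{\tau+h}=U\circ\Psi_{-h}-\int_0^h(AU)\circ\Psi_{-r}\dd r .
\]
The flow moves points by $O(\sigma)$, the functions $U$ and $AU$ are $O(\sigma)$-Lipschitz, and $\|U-G\|_{C^2}=O(\sigma^2)$. So both $\bar u_{\tau+h}$ and $\bar g_{\tau+h}$ equal $G-hAG+O(\sigma^2)$ uniformly. After enlarging $C_0$,
\begin{equation}\label{quad}
\|\bar g_{\tau+h}-(1-hA)e^{-\tau A}g\|\le\beta\|g\|^2 .
\end{equation}

For $\lambda\ge0$ we have $|1-h\lambda|e^{-\tau\lambda}\le\max(1,h/\tau)$. Hence any consecutive linearized steps, the last one possibly incomplete, have a product of norm at most $Q$. Suppose that each step so far started with $\|\bar g\|\le2Q\|g_0\|$. By \eqref{small}, estimate \eqref{quad} applies to each of them, with error at most $4\beta Q^2\|g_0\|^2\le\nu\|g_0\|/(JQ)$. The run is thus within $\nu\|g_0\|$ of its linearization. This gives $\|\bar g_t\|\le2Q\|g_0\|$ and closes the induction. At the end the linearization is $P(A)g_0$, which has norm at most $\nu\|g_0\|$ because $g_0$ has mean zero.
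\end{proof}

\subsection{Arbitrary schedules}

\begin{theorem}[Every schedule acts like pauses of total length $t$]\label{thm:product}
Let $\pi$ be uniform on $\T_a$, let $k\ne0$ and $t>0$, and let $\eta$ be any schedule. There are numbers $h_j\ge0$ with $\sum_jh_j=t$, depending only on $t$ and the function $\kappa_k\eta$, such that for every $R>0$
\[
\rho_R(t)\ge c\,(1+\lambda_k)^{-(m+5)}\,p(\lambda_k)^2,\qquad p(\lambda):=\prod_j(1-h_j\lambda),
\]
where $c=c(d,m)>0$.
\end{theorem}

\begin{proof}
Let $\varphi=\cos(\xi_k\cdot x)$ and $f_0=1+\delta\varphi$. We send $\delta\to0$ with everything else fixed. Put $b=2\kappa_k\eta$, $X=\int f\varphi$ and $Y=\int v\cdot\nabla\varphi$. By Lemma \ref{lem:wp}, $(f-1)v=O(\delta^2)$ on $[0,t]$. So \eqref{pde} gives
\[
\dot X=Y+O(\delta^2),\qquad \dot Y=-b\,(Y+\lambda_kX+O(\delta^2)),
\]
with $X(0)=\delta/2$ and $Y(0)=-\lambda_k\delta/2+O(\delta^2)$. For complex $\lambda$ define $p(\lambda)=x(t)$, where
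\begin{equation}\label{mode}
\dot x=y,\qquad \dot y=-b\,(y+\lambda x),\qquad x(0)=1,\qquad y(0)=-\lambda .
\end{equation}
Then $X(t)=\frac\delta2p(\lambda_k)+O(\delta^2)$. Pinsker's inequality gives $\KL{f_t}\pi\ge X(t)^2/2$, while $\eps\le C\delta(1+\lambda_k)^{(m+5)/2}$ for small $\delta$. This proves the inequality, and it remains to factor $p$.

The function $p$ is entire. Gr\"onwall's inequality for $(|\lambda|^{1/2}x,y)$ shows that its order is at most $1/2$. At $\lambda=0$ we have $x\equiv1$ and $\partial_\lambda y\equiv-1$, so $p(0)=1$ and $p'(0)=-t$. Let $B(r)=\int_0^rb$. With $x^*$ the complex conjugate of $x$,
\[
\frac{\mathrm d}{\mathrm dr}(e^Byx^*)=e^B|y|^2-\lambda be^B|x|^2 .
\]
If $p(\lambda)=0$, integration over $[0,t]$ yields
\[
\lambda\Big(1+\int_0^tbe^B|x|^2\Big)=\int_0^te^B|y|^2>0 .
\]
So all zeros are real and positive. Hadamard's factorization theorem gives $p(\lambda)=\prod_j(1-h_j\lambda)$ with $\sum_jh_j=-p'(0)=t$.
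\end{proof}

Our schedules will use unbounded training rates. In this model that is necessary for any exponential rate, including the rate $1/(4\alpha)$. Polynomial rates are likewise sharp for mean-field Stein flows \cite{CCCF}.

\begin{corollary}[Exponential decay needs exponential training]\label{cor:budget}
For a uniform target there is $c>0$ such that, for every schedule, $R>0$ and $t\ge1$,
\[
\rho_R(t)\ge c\Big(1+t\int_0^t\eta\Big)^{-\frac{m+5}{m-1}} .
\]
\end{corollary}

\begin{proof}
We have $B:=B(t)\le C\lambda_k^{-m}\int_0^t\eta$. So we can choose $k$ such that $\lambda=\lambda_k$ is comparable to $(1+t\int_0^t\eta)^{1/(m-1)}$, with $\lambda\ge4$ and $B\lambda t\le1/8$. Let $M=\sup_{[0,t]}|y+\lambda|$ in \eqref{mode}. Then $|x-1|\le t(\lambda+M)$, and hence
\[
M\le B\big(M+\lambda t(\lambda+M)\big)\le M/32+(\lambda+M)/8 .
\]
Thus $M\le\lambda/2$ and $p(\lambda)\le1-\lambda t/2\le-1$. Apply Theorem \ref{thm:product}.
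\end{proof}

\subsection{Superexponential convergence}
Let $N(\Lambda)=\#\{j:\mu_j\le\Lambda\}$. By Weyl's law, every target satisfies $N(\Lambda)=O(\Lambda^\gamma)$ with $\gamma=d/2$. Define
\[
\omega_\gamma(t)=e^t\quad(0<\gamma<1),\qquad \omega_1(t)=e^{\sqrt t},\qquad \omega_\gamma(t)=t^{\gamma/(\gamma-1)}\quad(\gamma>1).
\]
Call $a$ \emph{Diophantine} if $|a\cdot j|\ge c|j|^{-\sigma}$ for some $c,\sigma>0$ and all $j\in\Z^d\setminus\{0\}$. Almost every $a$ has this property. Call the network \emph{quantized} if the number of distinct values of $\kappa_k$ in $[x,2x]$ is bounded over $x>0$. Rounding the $\kappa_k$ of any network to a fixed number of significant digits makes it quantized. We can now state the main result.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item[(i)] Take any network and any target with $N(\Lambda)=O(\Lambda^\gamma)$. There are a piecewise constant schedule and $c>0$ such that, for every $R$ and $t$,
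\[
\rho_R(t)\le C_R\exp(-\omega_\gamma(ct)).
\]
In particular, for $d\ge3$ every target admits the bound $C_R\exp(-ct^{d/(d-2)})$.
\item[(ii)] Let $d\ge3$, let $\pi$ be uniform on $\T_a$ with $a$ Diophantine, and let the network be quantized. There is $C$ such that, for every schedule, $R>0$ and $t\ge1$,
\[
\rho_R(t)\ge\exp(-Ct^{d/(d-2)}).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Removing all eigenvalues below $\Lambda$ takes time $\sum_{\mu_j\le\Lambda}1/\mu_j\lesssim\Lambda^{d/2-1}$ when $d\ge3$. In time $t$ one can therefore reach $\Lambda\approx t^{2/(d-2)}$, and the remaining modes decay like $e^{-\Lambda t}$. This accounts for the exponent.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
\emph{One cycle.} Fix $D$ such that $N(\Lambda)\le D\Lambda^\gamma$ for all $\Lambda>0$. Given $\ell\ge1$, define $\Lambda$ by $D\max(1,1/\gamma)\Lambda^\gamma=\ell$. The cycle of level $\ell$ is the plan with
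\[
J=N(\Lambda)+\lceil10\ell\rceil,\qquad \tau=\frac1\Lambda,\qquad
h_j=\begin{cases}1/\mu_j,&j\le N(\Lambda),\\0,&j>N(\Lambda).\end{cases}
\]
For this plan
\[
\log Q=\sum_{\mu_j\le\Lambda}\log\frac\Lambda{\mu_j}=\int_0^\Lambda\frac{N(x)}x\dd x\le\ell .
\]
The function $P$ vanishes at every $\mu_i\le\Lambda$, and $|P(\lambda)|\le Qe^{-10\ell}$ for $\lambda>\Lambda$. So we may take $\nu=e^{-9\ell}$ and $H=1/\mu_1$ in Theorem \ref{thm:pause}. Since $J\beta$ grows polynomially in $\ell$, there is $\ell_0\ge1$ such that $4J\beta\le e^\ell$ for $\ell\ge\ell_0$. For such $\ell$, condition \eqref{small} holds whenever the cycle starts with
\[
\|g\|\le Ze^{-13\ell},\qquad Z\le1 .
\]
The norm then stays below $Z$ during the cycle, and it ends below $2Ze^{-22\ell}\le Ze^{-13(3\ell/2)}$. The duration of the cycle is
\[
\frac J\Lambda+\sum_{\mu_j\le\Lambda}\frac1{\mu_j}=\frac{J+N(\Lambda)}\Lambda+\int_0^\Lambda\frac{N(x)}{x^2}\dd x .
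\]
Since $N=0$ below $\mu_1$, this is $O(1)$, $O(1+\log\ell)$ or $O(\ell^{1-1/\gamma})$ for $\gamma<1$, $\gamma=1$ or $\gamma>1$, respectively.

\emph{A sequence of cycles.} By \eqref{warm}, one fixed step $(T_0,0)$ brings every density to $\|\bar g\|\le Z(g_0)e^{-13\ell_0}$. Follow it with the cycles of levels $(3/2)^i\ell_0$, $i=0,1,\dots$. In the three cases, reaching a large level $\ell$ takes time $O(\log\ell)$, $O(\log^2\ell)$ or $O(\ell^{1-1/\gamma})$. Pad with a step that has no pause. For every large $T$ we obtain a plan of duration $T$ whose ideal run, from any density, satisfies
\begin{equation}\label{ideal}
\sup_{t\le T}\|\bar g_t\|\le\|g_0\|,\qquad \|\bar g_T\|\le e^{-\omega_\gamma(cT)}\|g_0\| .
\end{equation}

\emph{The schedule.} Let $\PP_n$ have duration $2^n$ and satisfy \eqref{ideal} for large $n$. Apply Theorem \ref{thm:train} with $\delta_n=e^{-\omega_\gamma(c2^n)}$. Let $E_n$ be the actual value of $\|g\|$ at the start of $\PP_n$. There is $n_0=n_0(\pi,R)$ such that, for $n\ge n_0$ and $\eps\le R$,
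\[
E_{n+1}\le\delta_n(E_n+\eps),\qquad \delta_n\le\tfrac12 .
\]
Lemma \ref{lem:wp} gives $\|g_t\|\le C_R\eps$ up to the end of $\PP_{n_0}$. Therefore $E_n\le C_R\eps$ for all $n$, and then $E_{n+1}\le C_R\delta_n\eps$ for $n\ge n_0$. During $\PP_{n+1}$ we have $t\le2^{n+2}$ and
\[
\|g_t\|\le E_{n+1}+\delta_{n+1}\eps\le C_R\,\eps\,e^{-\omega_\gamma(ct/4)} .
\]
The bound $\KL{f_t}\pi\le\|g_t\|^2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Constants here depend only on $a$ and the network. Consider the box $k\in\{n+1,\dots,2n\}^d$. Its eigenvalues $\lambda_k=\sum_ia_ik_i^2$ are at most $\Lambda:=4n^2\sum_ia_i$. By the Diophantine condition, any two of them differ by at least $\Delta:=cn^{-2\sigma}$. On the box $\kappa_k$ is comparable to $n^{-2m}$, so it takes a bounded number of values. Hence it is constant on a subset $S$ with $|S|\ge c_1n^d$, and Theorem \ref{thm:product} gives the same product $p$ for all $k\in S$.

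Call $h_j$ \emph{long} if $h_j\ge1/(2\Lambda)$. There are at most $2\Lambda t$ long $h_j$. Take $n=\lceil C_2t^{1/(d-2)}\rceil$, with $C_2$ so large that $2\Lambda t\le c_1n^d/2$. For each long $h_j$, delete from $S$ the index $k$, if any, with $|\lambda_k-1/h_j|<\Delta/2$. There is at most one such index, so the remaining set $S'$ has at least $c_1n^d/2$ elements. We claim that for every $j$
\begin{equation}\label{avg}
\frac1{|S'|}\sum_{k\in S'}\log|1-h_j\lambda_k|\ge-C\Lambda h_j .
\end{equation}

If $h_j$ is not long, this follows from $\log(1-x)\ge-2x$ on $[0,1/2]$. If it is long, then
\[
|1-h_j\lambda_k|\ge r_k:=\frac{|\lambda_k-1/h_j|}{2\Lambda}\in\Big[\frac\Delta{4\Lambda},1\Big].
\]
Increasing $k_1$ by one increases $\lambda_k$ by at least $2a_1n$. So at most $n^{d-1}(1+Cnx)$ indices in the box have $r_k\le x$. Therefore
\[
\frac1{|S'|}\sum_{k\in S'}\log\frac1{r_k}\le C\int_{\Delta/(4\Lambda)}^1\Big(x+\frac1n\Big)\frac{\mathrm dx}x\le C\Big(1+\frac{\log n}n\Big)\le C .
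\]
Since $1\le2\Lambda h_j$, this proves \eqref{avg}.

Summing \eqref{avg} over $j$, we find $k\in S'$ with $|p(\lambda_k)|\ge e^{-C\Lambda t}$. Finally $\Lambda t\le Ct^{d/(d-2)}$, and the polynomial factor in Theorem \ref{thm:product} is absorbed by enlarging $C$.
\end{proof}

\subsection{Unknown spectrum}
Now suppose that the target is known only to satisfy $\KL f\pi\le\alpha\F f\pi$ for all $f$, which is the assumption of \cite{ISH}. Denote this class of targets by $\mathrm{LSI}(\alpha)$. Its members have $\mu_1\ge\lambda_*:=1/(2\alpha)$. By the sharp inequality on the circle \cite{Weissler} and tensorization, the class contains the uniform density on $\T_{(\lambda,\dots,\lambda)}$ for every $\lambda\ge\lambda_*$. In particular, the worst-case rate of \eqref{gf} over the class is exactly $1/\alpha$.

\begin{theorem}[The optimal rate under a log-Sobolev inequality]\label{thm:two}
Fix any network and $\alpha>0$.
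\begin{enumerate}
\item[(i)] There is one piecewise constant schedule such that $\limsup_{t\to\infty}t^{-1}\log\rho_R(t)\le-2/\alpha$ for every target in $\mathrm{LSI}(\alpha)$ and every $R$.
\item[(ii)] For every schedule there is a target in $\mathrm{LSI}(\alpha)$ such that $\limsup_{t\to\infty}t^{-1}\log\rho_R(t)\ge-2/\alpha$ for every $R$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
\emph{One cycle.} The Laguerre polynomial $\mathsf L_J(x)=\sum_i\binom Ji(-x)^i/i!$ has $J$ positive zeros, and $|\mathsf L_J(x)|\le e^{x/2}$ for $x\ge0$ \cite[(7.21.3)]{Szego}. For $z>0$ set
\[
P(\lambda)=\exp\Big(-\frac{z\lambda}{2J\lambda_*}\Big)\,\frac{\mathsf L_J\big(\frac zJ(\lambda/\lambda_*-1)\big)}{G_J(z)},\qquad G_J(z):=\mathsf L_J(-z/J).
\]
Then $P(0)=1$ and all zeros of $P$ exceed $\lambda_*$. So $P$ belongs to a plan with $\tau=z/(2J^2\lambda_*)$ and $h_j<H:=1/\lambda_*$. On $[\lambda_*,\infty)$ we have $|P|\le\nu:=1/G_J(z)$, and the duration $D=-P'(0)$ satisfies
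\[
\lambda_*D=\frac z{2J}+\frac{zG_J'(z)}{G_J(z)} .
\]
As $J\to\infty$, $G_J$ converges locally uniformly on $\mathbb C$ to $G(z)=\sum_iz^i/(i!)^2$. The probability weights $z^i/((i!)^2G(z))$ have second moment $z$, so their mean $zG'(z)/G(z)$ is at most $\sqrt z$. The term $i=\lfloor\sqrt z\rfloor$ shows that $G(z)\ge e^{(2-o(1))\sqrt z}$ as $z\to\infty$. Thus, for each integer $l\ge2$, taking $z$ and then $J$ large gives a cycle with
\[
2\nu\le e^{-(2-1/l)\lambda_*D}.
\]

\emph{The schedule.} Choose $T_0\ge1$ such that
\[
l\,e^{-\lambda_*T_0}\le\frac{\nu}{4Jl\max(1,\tau^{-m})Q^3}.
\]
Let $\mathcal Q_l$ consist of the step $(T_0,0)$ followed by so many copies of the cycle that its duration $T_l$ is at least $lT_0$. This plan does not depend on the target. For a target in $\mathrm{LSI}(\alpha)$ and $l\ge\max(C_0,C_1)$, estimate \eqref{warm} and Theorem \ref{thm:pause} show that its ideal run satisfies
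\[
\sup_t\|\bar g_t\|\le\|g_0\|,\qquad \|\bar g_{T_l}\|\le e^{-(2-1/l)(1-1/l)\lambda_*T_l}\|g_0\| .
\]
Let $\PP_1,\PP_2,\dots$ list $\mathcal Q_2,\mathcal Q_3,\dots$, each repeated so often that the starting times $t_n$ satisfy $t_{n+1}/t_n\to1$. Apply Theorem \ref{thm:train} with $\delta_n=2^{-n}e^{-2\lambda_*t_{n+1}}$. Fix the target, $R$ and $r\in(0,2\lambda_*)$. For all large $n$, uniformly over $\eps\le R$,
\[
e^{rt_{n+1}}\|g_{t_{n+1}}\|\le e^{rt_n}\|g_{t_n}\|+2^{-n}\eps .
\]
With Lemma \ref{lem:wp}, this gives $\|g_t\|\le C\eps e^{-rt_n}$ on $[t_n,t_{n+1}]$. So the limit superior is at most $-2r$. Let $r\uparrow2\lambda_*$.
\end{proof}

\begin{proof}[Proof of (ii)]
Take the uniform targets on $\T_{(\lambda,\dots,\lambda)}$ with $\lambda\ge\lambda_*$, and $k=(1,0,\dots,0)$. Then $\lambda_k=\lambda$, and the product $p=p_t$ of Theorem \ref{thm:product} is the same for all these targets. We choose $\lambda$ at random.

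Let the angle $\phi$ have density $1+\cos\phi$ with respect to the uniform law on the circle. Put $Y=(1+\cos\phi)/2$ and $\lambda=\lambda_*/Y$, so that $\E\lambda=2\lambda_*$. For $h=(1+\cos\psi)/2\in[0,1]$ we have the classical expansion, convergent in $L^2$,
\[
\log|Y-h|=-\log4-2\sum_{j\ge1}\frac{\cos j\phi\cos j\psi}j .
\]
It gives $\E\log|Y-h|=1-\log4-2h$. Subtracting the case $h=0$ yields $\E\log|1-h/Y|=-2h$ on $[0,1]$. For $h\ge1$ this expectation increases with $h$. Hence
\[
\E\log|1-h\lambda|\ge-2\lambda_*h\qquad\text{for all }h\ge0 .
\]
The quantities $h_j\lambda-\log|1-h_j\lambda|$ are nonnegative, so we may sum over $j$ to obtain $\E\log|p_t(\lambda)|\ge-2\lambda_*t$. Also $t^{-1}\log|p_t(\lambda)|\le\lambda$, which is integrable. The reverse Fatou lemma along integer times gives
\[
\E\limsup_{t\to\infty,\ t\in\Z}t^{-1}\log|p_t(\lambda)|\ge-2\lambda_* .
\]
So for some $\lambda\ge\lambda_*$ the limit superior is at least $-2\lambda_*$. Theorem \ref{thm:product} and $4\lambda_*=2/\alpha$ finish the proof.
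\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Log-concave target}
Both effects appear, with bounded training, in a one-parameter model on the line. Let $\pi=\mathcal N(0,1)$, $f_0=\mathcal N(z_0,1)$ with $z_0\ne0$, and $s^\theta(x)=\theta-x$ with $\theta_0=z_0$. Then $f_t=\mathcal N(z_t,1)$ and $\KL{f_t}\pi=z_t^2/2$, where
\[
\dot z=-\theta,\qquad \dot\theta=-2\eta(\theta-z).
\]
The exact flow has $z_t=z_0e^{-t}$. The constant rate $\eta=2$ gives $z_t=z_0(1+t)e^{-2t}$, which doubles the exponent. The rate $\eta=0$ gives $z_t=z_0(1-t)$, so $f_1=\pi$. The ratio $L/\F{f_t}\pi$ equals $t^2/(1+t)^2$ in the first case and $t^2/(1-t)^2$ in the second. Both runs therefore leave the regime $L\le\frac12\F{f_t}\pi$ analyzed in \cite{ISH}.

\subsection{Two uniform targets}
Let $d\ge3$ and take a quantized network. For $a=(1,\dots,1)$ the eigenvalues are integers, so Theorem \ref{thm:main}(i) applies with $\gamma=1$ and gives the decay $\exp(-e^{c\sqrt t})$. Some arithmetic hypothesis is thus necessary in part (ii). For $a_i=2^{(i-1)/d}$ and $j\ne0$, the number $a\cdot j$ is a nonzero algebraic integer whose conjugates are $O(|j|)$, so $|a\cdot j|\ge c|j|^{1-d}$. On this torus the best achievable $\log(1/\rho_R(t))$ has exact order $t^{d/(d-2)}$.

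\section{Conclusion}\label{sec:concl}

The rate of the exact gradient flow is not a limit for SBTM. Scheduling the training gives a factor of exactly two in the asymptotic rate when only a log-Sobolev constant is known. When the spectrum is known it gives superexponential decay, with sharp exponent $d/(d-2)$ for $d\ge3$.

These results concern the continuous dynamics and do not show a saving in computation. Our training rates are finite but we have not estimated them, and Corollary \ref{cor:budget} shows that they must be large. We have no matching lower bound for $d\le2$, and we do not know whether quantization can be removed from Theorem \ref{thm:main}(ii). The lower bounds do not cover schedules adapted to an individual $f_0$. Targets on $\mathbb R^d$ and networks whose NTK changes during training also remain open.

\end{document}
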